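# The Sample Complexity of Influence Maximization under Independent Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization (IM) is often solved from simulations of an unknown diffusion model. Consider $n$ nodes, $K$ seeds and $\tau$ diffusion steps. The best known bound for submodular threshold models, due to Sadeh, Cohen and Kaplan, is $O(K\tau\varepsilon^{-2}\log n)$ simulations for a $(1-\varepsilon)$-approximation. When the diffusion runs to completion, this is linear in $n$.

We show that $O(K\varepsilon^{-2}\log n\log(en/K))$ simulations suffice for every $\tau$ and every model with independent nodes and submodular spread. For this class the bound is optimal up to a factor $O(\log n)$ whenever $K$ is at most a small constant fraction of $n$, and up to a constant when $K=1$. A polynomial-time algorithm attains ratio $1-1/e-\varepsilon$ with $O(K\varepsilon^{-2}\log^2 n)$ simulations. For submodular threshold models run to completion, a quasi-polynomial-time algorithm attains that ratio with $O(\varepsilon^{-3}\log^6 n)$ simulations, whatever the budget. The main tool is a moment inequality, similar in role to the node-by-node smoothness argument that Li, Kong, Tang, Li and Chen developed for online IM.

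## 1 Introduction

A product or an opinion can travel far in a social network once a few users adopt it. Influence maximization (IM) [7] asks for $K$ seed users who maximize the expected number of adopters, called the influence spread. The spread is hard to compute even in a known model, so it is commonly estimated from simulations. A simulation fixes all the randomness of the model, and so tells how each node would react to any group of active nodes. The *sample complexity* of IM is the number of independent simulations needed to find a nearly optimal seed set.

A Chernoff bound shows that $O(Kn\varepsilon^{-2}\log n)$ simulations always suffice. A linear dependence on $n$ is unavoidable if different nodes may be correlated [12]. In the standard models, however, the nodes are independent. These include the independent cascade (IC), linear threshold (LT) and submodular threshold models.

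Sadeh *et al.* [12] asked how much independence helps. They replaced the factor $n$ by the number $\tau$ of diffusion steps, by bounding the variance of one simulation. In the original IM problem the diffusion runs until it stops, so $\tau=n-1$ and their bound gives no improvement. A better variance bound cannot remove the polynomial loss, since the relative variance of one simulation can be of order $\sqrt n$ (Appendix A.3).

In this paper we determine the sample complexity for independent models with submodular spread, up to one logarithmic factor. It is $\tilde\Theta(K/\varepsilon^2)$, with no dependence on the length of the diffusion.

A related argument appears in the work of Li *et al.* [10] on online IM under the LT model. They estimate every node separately, and pass from local errors to the spread through their *group observation modulated* (GOM) bounded smoothness property. Its proof has two steps:

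1. Any difference between two coupled cascades is traced to the first node that reacts differently to its group of active neighbors.
2. All other nodes are frozen, which makes the contribution of that node linear in its parameters.

They then add the absolute contributions of all nodes, at a cost polynomial in $n$. Our proof has two similar steps, but combines the nodes by an entropy inequality. As a result, $O(\log n)$ observations of each node give an estimator of constant relative variance. All our upper bounds are built on this estimator.

**Related Work** Kempe *et al.* [7] formulated IM and the general threshold model. Mossel and Roch [11] proved that submodular threshold functions give a submodular spread.

The closest work is [12]. Its bound of $O(K\tau\varepsilon^{-2}\log(n/\delta))$ holds for independent *strongly* submodular models, a subclass of ours. Its greedy algorithm needs a number of simulations cubic in $K$. Spaeh *et al.* [14] save a factor of about $K$ in the latter bound, but still pay for the variance of a single simulation.

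For independent live-edge models, Sadeh *et al.* already observe that simulations can be taken apart node by node and used for reverse sampling [1], which removes $\tau$. See [13] for recent progress on running time. Submodular threshold models need not have a live-edge distribution. Chen [3] represents them by triggering sets, but with signed weights.

Recombining the coordinates of independent samples is an established device [4, 9]. Our Definition 1 is a form of the globalness condition of Keevash *et al.* [5], and Theorem 1 is of the same kind as the hypercontractive and level-$d$ inequalities of Keller *et al.* [6]. We prove it directly, and claim novelty for its consequences for IM rather than for the inequality itself. Algorithm 2 combines the online greedy scheme of Streeter and Golovin [15] with the multiplicative update of [2]. Algorithm 3 follows the sample-and-prune pattern of [8].

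## 2 Setting

We use the framework of [12]. Let $V$ be a set of $n\ge2$ nodes. An *activation function* of node $v$ is a monotone map $\phi_v:2^{V\setminus\{v\}}\to\{0,1\}$ with $\phi_v(\emptyset)=0$. A *simulation* is a tuple $\phi=(\phi_v)_{v\in V}$. The cascade from a seed set $S$ is
$$S_0=S,\qquad S_{i+1}=S_i\cup\{v\notin S_i:\phi_v(S_i)=1\}.$$
Fix a step limit $\tau$ and let $R(S,\phi)=|S_\tau|$. The diffusion is *unrestricted* if $\tau=n-1$.

An *independent model* is a product distribution $P=\bigotimes_v P_v$ on simulations. Its spread is $r(S)=\mathbb E_{\phi\sim P}R(S,\phi)$. For $1\le K\le n$, let $\mathrm{Opt}=\max_{|S|\le K}r(S)$, so that $K\le\mathrm{Opt}\le n$. The model is *submodular* if $r$ is submodular.

In a *submodular threshold model*, $\phi_v(A)=\mathbf 1\{f_v(A)\ge\theta_v\}$. Here $f_v$ is monotone and submodular with values in $[0,1]$ and $f_v(\emptyset)=0$, and the $\theta_v$ are independent and uniform on $(0,1]$. The unrestricted spread of such a model is submodular [11, Theorem 1].

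The learner does not know $P$. It receives $N$ independent simulations and outputs a set $S$ with $|S|\le K$. The output is an *$\alpha$-approximation* if $r(S)\ge\alpha\,\mathrm{Opt}$. Evaluating $\phi_v(A)$ takes unit time. Throughout, $\varepsilon,\delta\in(0,1/4]$ and $L=\ln(2n^2/\delta)$. We write $S+a$ for $S\cup\{a\}$.

## 3 NodeMix Algorithm

This section shows how to turn a small batch of simulations into an estimator of low variance. We first bound the effect of changing a few nodes. Let $\phi^{-J}$ be $\phi$ with $\phi_v$ replaced by $0$ for every $v\in J$. The nodes of $J$ are then *blocked*: they become active only if they are seeds.

**Lemma 1.** *If $\phi$ and $\phi'$ agree outside $J$, then $R(S,\phi^{-J})\le R(S,\phi)\le R(S\cup J,\phi')$.*

*Proof.* Suppose that some node is active in the cascade of $(S,\phi)$ at a step when it is inactive in that of $(S\cup J,\phi')$. Take the first such step and such a node $v$. Then $v\notin S\cup J$, so $\phi_v=\phi'_v$. The group that activated $v$ in the first cascade was also active in the second, which contradicts monotonicity. This proves the right inequality. The left one follows in the same way, since a first discrepant node is neither a seed nor blocked. ∎

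The lemma leads to the following condition.

**Definition 1.** Let $\Lambda\ge1$. A function $F$ from simulations to $[0,n]$ is *$\Lambda$-diffuse* if $\mathbb E[F\mid\phi_J]\le2^{|J|}\Lambda$ for every $J\subseteq V$ and every value of $\phi_J=(\phi_v)_{v\in J}$ in the support.

Suppose that $r$ is submodular, $|S|\le K$ and $0\le F\le R(S,\cdot)$. Lemma 1 and independence give
$$\mathbb E[F\mid\phi_J]\le r(S\cup J)\le(1+|J|)\,\mathrm{Opt}.\tag{1}$$
Thus $F$ is $\mathrm{Opt}$-diffuse. This covers both spreads and marginal gains.

Our estimator lets each node choose its own simulation. Put $B=16\lceil3\log_2(2n)\rceil$.

> **Algorithm 1: NodeMix**
>
> 1. **Input:** a *batch* of simulations $\phi^1,\dots,\phi^B$.
> 2. For every $j\in[n]$ and $v\in V$, draw an independent uniform index $I\in[B]$ and set $\tilde\phi^j_v=\phi^I_v$.
> 3. Estimate the mean of any function $F$ by $\hat F=\frac1n\sum_{j=1}^nF(\tilde\phi^j)$.

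To choose seeds efficiently, we run one learner for each seed position. All positions share one batch per round.

> **Algorithm 2: Mix-Greedy**
>
> 1. **Input:** base set $S^0$, scale $\Lambda$, number of rounds $T$.
> 2. **Initialize:** $k=K-|S^0|$, $\eta=\varepsilon/(5\Lambda)$, and $w_i(a)=1$ for $i\in[k]$, $a\in V$.
> 3. For $t=1,\dots,T$, take a fresh batch and set $S_{t,0}=S^0$. For $i=1,\dots,k$:
>    - Draw $a_{t,i}$ with probability proportional to $w_i$, and set $S_{t,i}=S_{t,i-1}+a_{t,i}$.
>    - For each $a$, let $Y_{t,i}(a)$ be the NodeMix estimate for $R(S_{t,i-1}+a,\cdot)-R(S_{t,i-1},\cdot)$. Multiply $w_i(a)$ by $1+\eta Y_{t,i}(a)$.
> 4. **Output:** the candidates $S_{1,k},\dots,S_{T,k}$.

### 3.1 Sample Complexity Analysis

Condition on one mixed simulation $\tilde\phi^1=\phi$. At each node, another mixed simulation copies $\phi_v$ with probability $\rho=1/B$ and is otherwise fresh. Its law is therefore the perturbed model
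$$P^\phi=\bigotimes_v\big((1-\rho)P_v+\rho\,\delta_{\phi_v}\big),$$
where $\delta_{\phi_v}$ is the point mass at $\phi_v$. Write $F^\rho(\phi)=\mathbb E_{P^\phi}F$. The variance of NodeMix is governed by how much this perturbation of all $n$ nodes can raise the mean of $F$. The next theorem plays the role that the GOM property plays in [10].

**Theorem 1.** (Bounded smoothness in moments) *Let $F$ be $\Lambda$-diffuse, let $q\ge\log_2(2n)$ be an integer, and let $0<\rho\le1/(16q)$. Then*
$$\mathbb E_{\phi\sim P}\big[F^\rho(\phi)^q\big]\le2n\,(2\Lambda)^q.$$

**Lemma 2.** *Let $F$ be $\Lambda$-diffuse with mean $\mu$. Then*
$$\mathbb E\hat F=\mu,\qquad\mathbb E\hat F^2\le5\Lambda\mu+\Lambda/n.$$
*Consequently, for $\gamma,\beta\in(0,1/2]$, a median of means over $O(\gamma^{-2}\log(1/\beta))$ batches is within $\gamma\Lambda$ of $\mu$ with probability at least $1-\beta$.*

This gives our main upper bound.

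**Theorem 2.** *In every independent submodular model and for every $\tau$, with probability at least $1-\delta$:*

*(a) a $(1-\varepsilon)$-approximation can be found from*
$$O\!\left(\frac{\log n}{\varepsilon^2}\Big(K\log\frac{en}K+\log\frac1\delta\Big)\right)\ \text{simulations;}$$

*(b) a $(1-1/e-\varepsilon)$-approximation can be found in polynomial time from $O(K\varepsilon^{-2}\log n\log(n/\delta))$ simulations.*

The proofs and a comparison with earlier bounds are in Appendix A.

### 3.2 Lower Bounds

The next theorem shows that Theorem 2(a) is optimal up to a factor $O(\log n)$, and up to a constant for one seed.

**Theorem 3.** *There is a constant $c>0$ with the following property. Let $n\ge1/c$ and $\varepsilon\le c$, and let the diffusion be unrestricted. Consider a learner that outputs a $(1-\varepsilon)$-approximation with probability at least $3/4$.*

*(a) If $K\le cn$ and the learner works for all independent submodular models, then $N\ge cK\varepsilon^{-2}\ln(n/K)$.*

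*(b) If $K=1$ and the learner works for all submodular threshold models, then $N\ge c\,\varepsilon^{-2}\ln^2n$.*

The proof is in Appendix B.

## 4 The Shield-then-Greedy Algorithm

The hard instance for Theorem 3(a) has many nodes that rarely fail but whose failures are costly. This section shows that in the standard models, a small part of the budget can make all such failures harmless. The dependence on $K$ then disappears.

Let $r^J(S)=\mathbb E R(S,\phi^{-J})$. Call a model *hereditarily submodular* if $r^J$ is submodular for every $J$. Blocking preserves the class of live-edge models and the class of submodular threshold models. Hence IC and LT have this property for every $\tau$, and submodular threshold models have it for unrestricted diffusion.

**Definition 2.** The *pivotal value* of a node set $C$ given seeds $S$ is $\pi(C\mid S)=r(S\cup C)-r^C(S)$. The set $S$ is *$s$-shielded* if $\pi(C\mid S)\le2^{|C|}s$ for every $C$.

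By Lemma 1, no change to the activation functions on $C$ can move the spread of $S$ by more than $\pi(C\mid S)$. Let $\mathcal C$ be the family of node sets of size at most $\log_2n$, and put $\ell=\lceil\log_2(n|\mathcal C|/\delta)\rceil=O(L^2)$.

> **Algorithm 3: Shield-then-Greedy**
>
> 1. **Input:** a guess $\lambda\in[K,2n)$ for $\mathrm{Opt}$.
> 2. **Initialize:** $S=\emptyset$, $s=\lambda$, and $s^*=20\ell\lambda\log_2n/(\varepsilon K)$.
> 3. While $s>s^*$, run a *phase*: set $\mathcal F=\mathcal C$, perform the following round $\ell$ times, and then halve $s$.
>    - If $\mathcal F\ne\emptyset$, draw $\lceil8\lambda/s\rceil$ independent uniform members of $\mathcal F$ and add their nodes to $S$.
>    - From fresh batches, estimate $\pi(C\mid S)$ to within $2^{|C|}s/8$ for every $C\in\mathcal F$. Discard $C$ if its estimate is at most $\frac38 2^{|C|}s$.
> 4. Run Mix-Greedy with $S^0=S$, $\Lambda=2s^*$ and $T=\lceil40K\Lambda L/(\varepsilon^2\lambda)\rceil$.

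**Theorem 4.** *In every independent, hereditarily submodular model and for every $K$, a $(1-1/e-\varepsilon)$-approximation can be found with probability at least $1-\delta$ from $O(\varepsilon^{-3}\log^6(n/\delta))$ simulations. The running time is $n^{O(\log n)}\,\mathrm{poly}(1/\varepsilon,\log(1/\delta))$.*

The proof is in Appendix C.

## 5 Conclusion

We have shown that IM in independent submodular models has sample complexity $\tilde\Theta(K/\varepsilon^2)$, however long the diffusion runs. The same number of simulations, up to logarithms, supports a polynomial-time $(1-1/e-\varepsilon)$-approximation. Under hereditary submodularity, polylogarithmically many simulations give this ratio for every budget.

Some questions remain. For large $K$, our upper and lower bounds differ by a factor $\log n$. The lower bound in $K$ uses a model that is not hereditarily submodular. We do not know whether Theorem 4 extends to ratio $1-\varepsilon$, or whether its running time can be made polynomial.

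## References

[1] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.

[2] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[3] W. Chen. The local-to-global AD-k conjecture is resolved. arXiv:2609.16663, 2026.

[4] C. Guo, Z. Huang, Z. G. Tang, and X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. *COLT*, 2021.

[5] P. Keevash, N. Lifshitz, E. Long, and D. Minzer. Hypercontractivity for global functions and sharp thresholds. *Journal of the AMS*, 2024.

[6] N. Keller, N. Lifshitz, and O. Marcus. Sharp hypercontractivity for global functions. arXiv:2307.01356, 2023.

[7] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

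[8] R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. Fast greedy algorithms in MapReduce and streaming. *SPAA*, 2013.

[9] J. Kuntz, F. R. Crucinio, and A. M. Johansen. Product-form estimators: Exploiting independence to scale up Monte Carlo. *Statistics and Computing*, 2022.

[10] S. Li, F. Kong, K. Tang, Q. Li, and W. Chen. Online influence maximization under linear threshold model. *NeurIPS*, 2020.

[11] E. Mossel and S. Roch. Submodularity of influence in social networks: From local to global. *SIAM Journal on Computing*, 2010. arXiv:math/0612046.

[12] G. Sadeh, E. Cohen, and H. Kaplan. Sample complexity bounds for influence maximization. *ITCS*, 2020. arXiv:1907.13301.

[13] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[14] F. Spaeh, T. Haris, A. Ene, and H. L. Nguyen. Efficient algorithms for influence maximization in general models and observed cascades. arXiv:2606.22241, 2026.

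[15] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NIPS*, 2008.

## A Analysis and Discussions of NodeMix

### A.1 Proof of Theorem 1

Let $G=F+\Lambda$. Since $\Lambda\ge1$, the ratio of any two values of $G$ is at most $n+1$. A *restriction* $\alpha$ fixes the coordinates in a set $J(\alpha)$ to values in the support. Write $G_\alpha$ for the restricted function. There are finitely many restrictions, and
$$\mathbb E_PG_\alpha\le\Lambda_\alpha:=2^{|J(\alpha)|+1}\Lambda.$$

We introduce the perturbation gradually. Put $b=2\rho$, so that $qb\le1/8$. For $p\in[0,1/2]$, draw $\phi\sim P$ and mark each node independently with probability $p$. Define a random product law $Q$ by
$$Q_v=\begin{cases}(1-b)P_v+b\,\delta_{\phi_v}&\text{if }v\text{ is marked},\\P_v&\text{otherwise.}\end{cases}$$
Let $Z_\alpha=\mathbb E_QG_\alpha$ and $m_\alpha(p)=\mathbb E Z_\alpha^q$. Then $m_\alpha$ is a polynomial in $p$, and $m_\alpha(0)\le\Lambda_\alpha^q$.

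**Freezing all nodes but one.** Let $v\notin J(\alpha)$ be unmarked. Let $(\alpha,v,y)$ be the restriction that also fixes coordinate $v$ to $y$, and put
$$u_{v,y}=Z_{(\alpha,v,y)}/Z_\alpha,\qquad\text{so that}\qquad\mathbb E_{y\sim P_v}u_{v,y}=1.$$
With the other nodes frozen, $Z_\alpha$ is linear in $Q_v$. Marking $v$ with $\phi_v=y$ therefore multiplies $Z_\alpha$ by $1+b(u_{v,y}-1)$.

The derivative $m'_\alpha(p)$ is the sum over $v$ of $\mathbb E[Z_\alpha^q\mid v\text{ marked}]-\mathbb E[Z_\alpha^q\mid v\text{ unmarked}]$. Nodes of $J(\alpha)$ contribute zero. Hence
$$m_\alpha'(p)=\frac1{1-p}\,\mathbb E\Bigg[Z_\alpha^q\sum_{\substack{v\notin J(\alpha)\\v\text{ unmarked}}}\mathbb E_{y\sim P_v}H(u_{v,y})\Bigg],\tag{2}$$
where $H(u)=(1+b(u-1))^q-1-qb(u-1)$. The linear term may be subtracted because it has mean zero.

Let $\psi(u)=u\ln u-u+1\ge0$. We claim that
$$H(u)\le\tfrac12\psi(u)+(u/4)^q\qquad\text{for all }u>0.\tag{3}$$
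Both $H$ and $\psi$ vanish at $1$, together with their first derivatives. For $u\le8$,
$$H''(u)\le(qb)^2e^{8qb}\le\frac e{64}<\frac1{2u}=\tfrac12\psi''(u),$$
so $H\le\psi/2$ on $(0,8]$. For $u>8$ we have $H(u)\le(1+bu)^q\le(u/4)^q$. This proves (3).

**Summing over the nodes.** Let $\nu$ be the law with density $G_\alpha/Z_\alpha$ with respect to $Q$. This density is at most $n+1$. For unmarked $v\notin J(\alpha)$, the marginal $\nu_v$ has density $y\mapsto u_{v,y}$ with respect to $Q_v=P_v$. Thus $\mathbb E_y\psi(u_{v,y})=\mathrm{KL}(\nu_v\|Q_v)$. Since $Q$ is a product law,
$$\sum_v\mathrm{KL}(\nu_v\|Q_v)\le\mathrm{KL}(\nu\|Q)\le\ln(n+1).\tag{4}$$

Insert (3) and (4) into (2), and use $1/(1-p)\le2$:
$$m'_\alpha(p)\le\ln(n+1)\,m_\alpha(p)+2\cdot4^{-q}\sum_{v\notin J(\alpha)}\mathbb E_{y\sim P_v}m_{(\alpha,v,y)}(p).$$
Let $\Psi(p)=\max_\alpha m_\alpha(p)/\Lambda_\alpha^q$. Since $\Lambda_{(\alpha,v,y)}=2\Lambda_\alpha$ and $2n2^{-q}\le1$,
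$$m'_\alpha(p)/\Lambda_\alpha^q\le(\ln(n+1)+1)\,\Psi(p).$$
Integrating and maximizing over $\alpha$ gives $\Psi(p)\le1+(\ln(n+1)+1)\int_0^p\Psi$. By Grönwall's inequality,
$$\Psi(1/2)\le\sqrt{e(n+1)}\le2n.$$

Finally, take $p=1/2$ and the empty restriction. The marks are independent, so the average of $Q$ over the marks is $P^\phi$. Hence $\mathbb E[Z_\emptyset\mid\phi]=F^\rho(\phi)+\Lambda$. Jensen's inequality gives $\mathbb E[(F^\rho)^q]\le m_\emptyset(1/2)\le2n(2\Lambda)^q$. ∎

### A.2 Proof of the Sample Complexity

*Proof of Lemma 2.* Every mixed simulation has law $P$, so $\hat F$ is unbiased. Take $q=\lceil3\log_2(2n)\rceil$ and $\rho=1/B=1/(16q)$. Expanding the square and using $F^2\le nF$,
$$\mathbb E\hat F^2\le\tfrac1n\mathbb EF^2+\mathbb E[F\,F^\rho]\le\mu+\mathbb E[F\,F^\rho].$$
Splitting according to whether $F^\rho\le4\Lambda$ gives
$$F\,F^\rho\le4\Lambda F+n\,(F^\rho)^q/(4\Lambda)^{q-1}.$$
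By Theorem 1, the last term has mean at most $8n^2\Lambda2^{-q}\le\Lambda/n$. As $\Lambda\ge1$, the second moment bound follows.

Since $\mu\le\Lambda$, the variance of $\hat F$ is at most $6\Lambda^2$. By Chebyshev's inequality, the mean of $\lceil24/\gamma^2\rceil$ batches errs by more than $\gamma\Lambda$ with probability at most $1/4$. By Hoeffding's inequality, the median of $\lceil8\ln(1/\beta)\rceil$ such means does so with probability at most $\beta$. ∎

The next lemma analyzes Algorithm 2 in the form needed for both Theorem 2 and Theorem 4.

**Lemma 3.** *Let $r$ be submodular and $|S^0|\le\varepsilon K$. Suppose that $R(S+a,\cdot)-R(S,\cdot)$ is $\Lambda$-diffuse for every $a$ and every $S\supseteq S^0$ with $|S|<K$. If $T\ge20K\Lambda L/(\varepsilon^2\mathrm{Opt})$, then with probability at least $1-\delta$ some candidate of Mix-Greedy is a $(1-1/e-5\varepsilon)$-approximation.*

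*Proof.* Fix a position $i$. Let $p_t$ be its sampling distribution in round $t$, and write $Y_t=Y_{t,i}$. Put
$$\Delta_t(a)=r(S_{t,i-1}+a)-r(S_{t,i-1})\in[0,\Lambda],\qquad\bar\Delta_t=\langle p_t,\Delta_t\rangle.$$
Let $\mathbb E_t$ condition on the earlier rounds and on $a_{t,1},\dots,a_{t,i-1}$. These determine $p_t$ and $\Delta_t$, and are independent of batch $t$.

For $x\ge0$, both $1/(1+x)$ and $e^{-x}$ are at most $1-x+x^2$. With Lemma 2 and $\eta=\varepsilon/(5\Lambda)$, this gives
$$\begin{aligned}
\mathbb E_t\big[(1+\eta Y_t(a))^{-1}\big]&\le\exp\big(-\eta(1-\varepsilon)\Delta_t(a)+\eta\varepsilon/n\big),\\
\mathbb E_t\big[1+\eta\langle p_t,Y_t\rangle\big]&\le\exp(\eta\bar\Delta_t),\\
\mathbb E_t\big[e^{-\eta\Delta_t(a_{t,i})}\big]&\le\exp\big(-\eta(1-\varepsilon)\bar\Delta_t\big).
\end{aligned}$$
Apply Lemma 4 (Appendix D) to each line, for all $i$ and $a$. Except with probability $K(n+2)e^{-L}\le\delta$,
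$$\begin{aligned}
\sum_t\ln(1+\eta Y_t(a))&\ge\eta(1-\varepsilon)\sum_t\Delta_t(a)-\eta T\varepsilon/n-L,\\
\sum_t\ln(1+\eta\langle p_t,Y_t\rangle)&\le\eta\sum_t\bar\Delta_t+L,\\
\eta(1-\varepsilon)\sum_t\bar\Delta_t&\le\eta\sum_t\Delta_t(a_{t,i})+L.
\end{aligned}$$

The final weight of $a$ is $\prod_t(1+\eta Y_t(a))$. It is at most the total weight, which equals $n\prod_t(1+\eta\langle p_t,Y_t\rangle)$. Chaining this with the three inequalities and using $\ln n\le L$,
$$\frac1T\sum_t\Delta_t(a_{t,i})\ge\frac{(1-\varepsilon)^2}T\sum_t\Delta_t(a)-\frac\varepsilon n-\frac{4L}{\eta T}.$$
Each of the two subtracted terms is at most $\varepsilon\,\mathrm{Opt}/K$.

Let $x_i=\frac1T\sum_tr(S_{t,i})$, and let $O$ be an optimal set of size $K$. Monotonicity and submodularity give $\sum_{a\in O}\Delta_t(a)\ge\mathrm{Opt}-r(S_{t,i-1})$. Averaging over $a\in O$ yields
$$x_i-x_{i-1}\ge\frac{(1-4\varepsilon)\mathrm{Opt}-x_{i-1}}K.$$
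Since $k\ge(1-\varepsilon)K$, we conclude that
$$x_k\ge(1-e^{-k/K})(1-4\varepsilon)\mathrm{Opt}\ge(1-1/e-5\varepsilon)\mathrm{Opt}.\qquad∎$$

*Proof of Theorem 2.* (a) By (1), $R(S,\cdot)$ is $\mathrm{Opt}$-diffuse for each of the at most $(en/K)^K$ feasible sets. Apply Lemma 2 with $\gamma=\varepsilon/2$ and $\beta=\delta(en/K)^{-K}$, using the same batches for all sets. With probability at least $1-\delta$, all estimates are within $\varepsilon\,\mathrm{Opt}/2$. The set with the largest estimate is then a $(1-\varepsilon)$-approximation. Each batch has $B=O(\log n)$ simulations, which gives the bound.

(b) For each guess $\lambda\in\{K,2K,4K,\dots\}$ below $2n$, run Mix-Greedy with $S^0=\emptyset$, $\Lambda=\lambda$ and $T=\lceil40KL/\varepsilon^2\rceil$. All guesses use the same batches. One guess satisfies $\mathrm{Opt}\le\lambda<2\,\mathrm{Opt}$, and by (1), Lemma 3 applies to it.

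Evaluate the estimator of part (a) on the candidates only, and return the best one. With probability at least $1-2\delta$, it is a $(1-1/e-6\varepsilon)$-approximation. Only polynomially many cascades are computed. Rescaling $\varepsilon$ and $\delta$ completes the proof. ∎

### A.3 Discussions

**Comparisons of sample bounds** The table lists upper bounds for constant $\delta$, omitting constant factors. The second row remains better than Theorem 2 when $\tau$ is much smaller than $\log n$.

| Result | Models | Ratio | Simulations |
|---|---|---|---|
| [7] | arbitrary | $1-\varepsilon$ | $Kn\varepsilon^{-2}\log n$ |
| [12] | independent, strongly submodular | $1-\varepsilon$ | $K\tau\varepsilon^{-2}\log n$ |
| [1, 12] | independent, live-edge | $1-\varepsilon$ | $K\varepsilon^{-2}\log n$ |
| Theorem 2(a) | independent, submodular | $1-\varepsilon$ | $K\varepsilon^{-2}\log n\log(en/K)$ |
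| Theorem 4 | independent, hereditarily submodular | $1-1/e-\varepsilon$ | $\varepsilon^{-3}\log^6n$ |

**Variance without mixing** Consider the LT model with $D$ layers of $w=4D$ nodes. Every node has an edge of weight $1/w$ to every node of the next layer. Seed one node of layer 1, and let $X_t$ count the active nodes of layer $t$.

Given $X_t$, the count $X_{t+1}$ is $\mathrm{Bin}(w,X_t/w)$. So $(X_t)$ is a martingale, with
$$\mathbb EX_t=1,\qquad\mathbb EX_t^2\le t.\tag{5}$$
Each increment has variance $1-\mathbb EX_t^2/w\ge3/4$. Hence $R=\sum_tX_t$ has variance $\Theta(D^3)$, while the best single seed has spread $D$. The ratio of the variance to $\mathrm{Opt}^2$ is $\Theta(\sqrt n)$. For one NodeMix batch it is at most $6$.

## B Proof of Theorem 3

### B.1 Many Seeds

Let $h=\lfloor(n-1)/3\rfloor$ and $\gamma=7000\varepsilon$. By taking $c$ small, we may assume that $h\ge3200K$, $n\le4h$ and $\gamma\le1$.

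The model has a root $z$, $h$ *sources*, $h$ *relays* and $h$ *targets*. It depends on a hidden set $O$ of $K$ sources. For a source $a$, put $p_a=(1+\gamma)/(4K)$ if $a\in O$, and $p_a=1/(4K)$ otherwise.

- Sources and leftover nodes are active only when seeded.
- The root is activated by any active node.
- With probability $1-1/h$, a relay $v$ is activated exactly when $z$ is active. Otherwise it is *faulty*. It then draws a set $T_v$ containing each source $a$ independently with probability $p_a$, and is activated exactly when some node of $T_v$ is active.
- A target is activated when at most one relay is inactive.

**Submodularity.** Let $S\ne\emptyset$, and let $k=k(S)$ be the number of unseeded relays. Each of them stays inactive independently with probability
$$x=x(S)=\frac1h\prod_{\text{sources }a\in S}(1-p_a).$$
Put $g(k,x)=\Pr[\mathrm{Bin}(k,x)\ge2]$ and $d(k,x)=(k-1)x^2(1-x)^{k-2}$. Then
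$$g(k,x)-g(k-1,x)=d(k,x),\qquad x\,\partial_xg(k,x)=k\,d(k,x).\tag{6}$$

For $1\le k\le h$ and $0\le x\le1/h$ we have $kx\le1$, so $d$ is nondecreasing in both arguments. By (6), seeding a relay lowers $g$ by $d(k,x)$, and seeding a source $a$ lowers it by
$$\int_{1-p_a}^1k\,d(k,tx)\,\frac{dt}t.$$
Both amounts can only shrink as $S$ grows. Thus $S\mapsto g(k(S),x(S))$ is nonincreasing and supermodular.

The probability that a node $v$ stays inactive is $\mathbf 1\{v\notin S\}$ times a factor. This factor is $g(k,x)$ for a target, $x$ for a relay, $0$ for the root and $1$ otherwise. Each such product is nonincreasing and supermodular in $S$. At $S=\emptyset$ the true probability is $1$, and raising the value at $\emptyset$ preserves supermodularity. Hence $r$ is submodular.

**A good output reveals half of $O$.** If $|S|\le K+1$, then $k\ge h/2+1$ and $x\in[1/(4h),1/h]$. In this range,
$$k\,d(k,x)\ge\frac1{64e}\ge\frac1{200}.$$
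Adding a new source to a nonempty set of size at most $K$ therefore gains at least $(h-K)/(800K)\ge2$. Removing a non-source from a set that contains a source loses at most $1+h\,d(h,1/h)\le2$. So, without knowing $O$, we can convert any output into a set $S$ of $K$ sources whose spread is at least as large.

If $|S\cap O|\le K/2$, then $\ln(x(S)/x(O))\ge\gamma/8$. By (6),
$$r(O)-r(S)\ge h\gamma/1600>\varepsilon n\ge\varepsilon\,\mathrm{Opt}.$$
A successful learner must therefore achieve $|S\cap O|>K/2$.

**Information.** Choose $O$ uniformly. As the reference model, take $p_a=1/(4K)$ for all sources. Under the reference model $S$ is independent of $O$, so
$$\Pr[|S\cap O|>K/2]\le2^K(K/h)^{K/2}=(4K/h)^{K/2}.$$
A simulation is a function of the fault indicators and the sets $T_v$, and the expected number of faulty relays is one. So the divergence of one simulation from the reference model is at most
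$$K\cdot\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac{1+\gamma}{4K}\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac1{4K}\big)\Big)\le\gamma^2/3.$$
Lemma 5 gives $N\gamma^2/3\ge\frac38K\ln(h/(4K))-\ln2$, which proves (a). ∎

### B.2 One Seed

Let $D=\lfloor(n/4)^{1/3}\rfloor$, $w=4D$ and $\gamma=32\varepsilon/\ln D\le1$. Take $D$ disjoint copies of the layered network of Appendix A.3, and leave the other nodes isolated. This is the reference model. Every node has spread at most $D$ in it.

Now modify one copy, chosen uniformly. A node in its layer $t+1$ gets the threshold function $F_t(x)/w$, where $x$ counts the active nodes of layer $t$ and
$$F_t(x)=x+\gamma\big(\min\{x/t,1\}-x/w\big).$$
This function is increasing and concave, with $F_t(0)=0$, $F_t(w)=w$ and $F_t(x)\ge x$. The result is a submodular threshold model.

**A good output reveals the modified copy.** Seed one node in the first layer of that copy. Let $X'_t$ count the active nodes of layer $t$, and put $\mu_t=\mathbb EX'_t$. The sequence $\mu_t$ is nondecreasing.

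Under common thresholds, $X'_t\ge X_t$. Using $\min\{y,1\}\ge y-y^2/4$ and (5),
$$\mathbb E\min\{X'_t/t,1\}\ge\mathbb E\min\{X_t/t,1\}\ge\frac3{4t}.$$
As long as $\mu_t\le2$, it follows that
$$\mu_{t+1}-\mu_t\ge\gamma\Big(\frac3{4t}-\frac2w\Big)\ge\frac\gamma{4t}.$$
Hence $\mu_t\ge\min\{2,1+\frac\gamma4\ln t\}$, which is at least $1+4\varepsilon$ for $t\ge\sqrt D$. This covers at least half of the layers, so $\mathrm{Opt}\ge(1+2\varepsilon)D$. Since $(1-\varepsilon)(1+2\varepsilon)>1$, a successful learner outputs a node of the modified copy. Under the reference model, the output lies in the chosen copy with probability at most $1/D$.

**Information.** The activation function of a node in layer $t+1$ is determined by the least count $j\in[w]$ that activates it. In the reference model $j$ is uniform. In the modified copy it has probability
$$\frac1w\Big(1+\gamma\Big(\frac{\mathbf 1\{j\le t\}}t-\frac1w\Big)\Big).$$
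The $\chi^2$-divergence is at most $\gamma^2/(wt)$, and it bounds the KL divergence. Summing over the nodes, one simulation has divergence at most $\gamma^2(1+\ln D)=O(\varepsilon^2/\ln D)$. Lemma 5 gives $N=\Omega(\varepsilon^{-2}\ln^2D)$, which proves (b). ∎

## C Analysis of Shield-then-Greedy

We prove Theorem 4. Assume for now that $\mathrm{Opt}\le\lambda<2\,\mathrm{Opt}$. Note that $s^*\ge2$, and that there are at most $\log_2(2n)\le n$ phases.

**Shielded sets give diffuse functions.** The activation functions of seeds are irrelevant, so
$$\pi(C\mid S)=r^C(S\cup C)-r^C(S).$$
Since $r^C$ is monotone and submodular, $\pi(C\mid S)$ is nonincreasing in $S$. Supersets of an $s$-shielded set are therefore $s$-shielded.

The pivotal value is the mean of
$$\Pi_{C,S}(\phi)=R(S\cup C,\phi)-R(S,\phi^{-C})\in[0,n].$$
By Lemma 1, $\Pi_{C,S}\le\Pi_{C\cup J,S}$, and the right side does not depend on $\phi_J$. Thus
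$$\mathbb E[\Pi_{C,S}\mid\phi_J]\le\pi(C\cup J\mid S).$$
If $S$ is $s$-shielded and $s\ge1$, then $\Pi_{C,S}$ is $2^{|C|}s$-diffuse. Moreover $R(S+a,\cdot)-R(S,\cdot)\le\Pi_{\{a\},S}$, so every marginal gain is $2s$-diffuse.

**Few seeds are used.** Let $j=\lceil8\lambda/s\rceil$, so that $j+1\le10\lambda/s$. Even if every round added $j+1$ members of $\mathcal C$, the total number of seeds would be at most
$$\sum_{\text{phases}}\ell\,\frac{10\lambda}s\log_2n\le\frac{20\ell\lambda\log_2n}{s^*}=\varepsilon K.\tag{7}$$

**Each phase halves the scale.** The empty set is $\lambda$-shielded, because $\pi(C\mid\emptyset)=r(C)\le|C|\,\mathrm{Opt}$. Suppose that a phase starts with an $s$-shielded set.

Apply Lemma 2 to the functions $\Pi_{C,S}$, with $\gamma=1/8$ and $\beta=\delta/(n\ell|\mathcal C|)$. Then $O(L^2)$ batches per round give all the required estimates. When these are accurate:

- every discarded $C$ satisfies $\pi(C\mid S)\le2^{|C|}s/2$, and this persists as $S$ grows;
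- every $C\in\mathcal F$ with $\pi(C\mid S)\le s/4$ is discarded.

Consider a round that starts with seed set $S$ and a nonempty family $\mathcal F$. Let $C_1,\dots,C_j$ be its draws, and let $C_{j+1}$ be one further independent draw. Put $W=\bigcup_{i\le j+1}C_i$ and $W_i=\bigcup_{i'\ne i}C_{i'}$. Blocking a seed has no effect, so
$$\pi(C_i\mid S\cup W_i)=r^W(S\cup W)-r^W(S\cup W_i).$$
The sets $(S\cup W)\setminus(S\cup W_i)$ are pairwise disjoint. Submodularity of $r^W$ and (7) give
$$\sum_{i=1}^{j+1}\pi(C_i\mid S\cup W_i)\le r^W(S\cup W)=r(S\cup W)\le\mathrm{Opt}.$$
By symmetry,
$$\mathbb E\,\pi(C_{j+1}\mid S\cup W_{j+1})\le\frac{\mathrm{Opt}}{j+1}\le\frac s8.$$
The set $S\cup W_{j+1}$ is the new seed set. By Markov's inequality, the expected fraction of $\mathcal F$ whose new pivotal value exceeds $s/4$ is at most $1/2$.

So the expectation of $|\mathcal F|\cdot\mathbf 1\{\text{all estimates so far are accurate}\}$ at least halves in every round. The probability that $\mathcal F$ survives $\ell$ accurate rounds is at most $|\mathcal C|2^{-\ell}\le\delta/n$. The probability of an inaccurate estimate in the phase is also at most $\delta/n$.

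Sets $C\notin\mathcal C$ satisfy $\pi(C\mid S)\le n\le2^{|C|}s/2$ automatically. The phase therefore ends with an $(s/2)$-shielded set, except with probability $2\delta/n$.

**Completing the proof.** With probability at least $1-2\delta$, the set passed to Mix-Greedy is $s^*$-shielded. By (7) it has at most $\varepsilon K$ nodes. Lemma 3 then applies with $\Lambda=2s^*$.

The phases use $O(L)\cdot O(L^2)\cdot O(L^2)=O(L^5)$ batches. Mix-Greedy uses $T=O(L^4/\varepsilon^3)$ batches. Both counts hold for every guess $\lambda$.

Run all guesses $\lambda\in\{K,2K,\dots\}$ below $2n$ on the same sequence of batches. Then select among the $O(T\log n)$ candidates by (1) and Lemma 2. This takes $O(\varepsilon^{-2}\log(Tn/\delta))$ fresh batches and loses at most $\varepsilon\,\mathrm{Opt}$.

The total is $O(L^6/\varepsilon^3)$ simulations. The running time is polynomial in $|\mathcal C|=n^{O(\log n)}$, $1/\varepsilon$ and $\log(1/\delta)$. Rescaling $\varepsilon$ and $\delta$ proves the theorem. ∎

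## D Technical Lemmas

Both lemmas are standard.

**Lemma 4.** *Let $(\mathcal G_t)$ be a filtration. Let $X_t>0$ be $\mathcal G_{t+1}$-measurable and $c_t$ be $\mathcal G_t$-measurable, with $\mathbb E[X_t\mid\mathcal G_t]\le e^{c_t}$. Then $\sum_{t\le T}\ln X_t\le\sum_{t\le T}c_t+L$ with probability at least $1-e^{-L}$.*

*Proof.* The product $\prod_tX_te^{-c_t}$ has mean at most $1$. Apply Markov's inequality. ∎

**Lemma 5.** *Let $O$ be a random index, and suppose that $\mathrm{KL}(P_O\|P_0)\le\kappa$ for every value of $O$. Consider an event determined by $O$ and the learner's output. Suppose it has probability at least $3/4$ when the $N$ simulations come from $P_O$, and at most $\beta$ when they come from $P_0$. Then $N\kappa\ge\frac34\ln(1/\beta)-\ln2$.*

*Proof.* The two joint laws of the index and the simulations have divergence at most $N\kappa$. Let $x$ and $y$ be the two probabilities of the event. By data processing,
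$$N\kappa\ge\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\ge x\ln(1/y)-\ln2.\qquad∎$$
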